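# Bregman Power $k$-Means: The Excess Risk Bound without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vellal, Chakraborty and Xu bound the excess risk of Bregman power $k$-means for sub-exponential data. Their argument confines all empirical centroids to a ball, covers the ball, and applies Dudley's entropy integral. We give a short elementary proof of the same bound, with the same constants, that uses none of these steps. A negative power mean is an average of weighted minima, and inside a minimum only one centroid needs to be controlled. The proof removes the factor $p$ from the bound. It also gives a version that stays finite when the radius in the original statement is infinite.

## 1 Introduction and Background

Center-based clustering summarizes data $X_1,\dots,X_n\in\mathbb R^p$ by centroids $\Theta=(\theta_1,\dots,\theta_k)$. Its best known instance, $k$-means, minimizes $\sum_i\min_j d(X_i,\theta_j)$ for the squared Euclidean distance $d$. Banerjee et al. (2005) let $d$ be a Bregman divergence, and Xu and Lange (2019) soften the minimum to a power mean. Vellal, Chakraborty and Xu (2022), henceforth VCX, combine the two. Their main statistical result, Theorem 3.7, bounds the excess risk without the bounded support required by Paul et al. (2021). Both of these analyses use chaining.

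For centroids confined to a fixed ball, it is well known that contraction can replace chaining (Biau et al., 2008; Maurer, 2016). With unbounded data, the difficulty is that an empirical centroid may follow a remote observation. VCX address this in their Theorem 3.1. Its proof turns a bound on the empirical risk into one on the population risk by taking expectations, which is not justified because the centroids depend on the sample. Substituting contraction for chaining would leave this step open.

It is much easier to show that *one* centroid stays near the data. This observation is due to Pollard (1981), and Telgarsky and Dasgupta (2013) combine it with brackets and covers. Klochkov et al. (2021) also use the consequence that a distant centroid can serve only distant points. They then bound covering numbers with all centroids constrained.

In this paper, we show that one nearby centroid suffices. We write the power mean as an expected minimum, and clip the other centroids at a radius that depends on the data point. Clipping leaves the minimum unchanged and reduces the Rademacher process to partial sums of a random walk. The ingredients are classical, and our contribution is this way of combining them.

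We write $|\cdot|$ for the Euclidean norm, $\|W\|_q=(\mathbb E|W|^q)^{1/q}$, and $\|W\|_{\psi_1}=\sup_{q\in\mathbb N}\|W\|_q/q$. The data are i.i.d. copies of $X\sim P$ with empirical measure $P_n$, and $Qg=\int g\,dQ$.

**Bregman divergences.** Let $\phi:\mathbb R^p\to\mathbb R$ be convex and differentiable, normalized as in VCX by $\phi(0)=0$ and $\nabla\phi(0)=0$. Set
$$d(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle .$$
Then $d\ge0$ and $\phi=d(\cdot,0)$. With $\mu=\mathbb EX$, the definition gives
$$Pd(\cdot,\theta)=P\phi-\phi(\mu)+d(\mu,\theta).\tag{1}$$

**Power means.** For $y\in[0,\infty)^k$ let $M_s(y)=(\frac1k\sum_jy_j^s)^{1/s}$, extended by continuity. For $s<0$ it lies between the minimum and the geometric mean.

**Probabilistic tools.** Let $\epsilon_i$ be independent uniform signs. We use the symmetrization inequality
$$\mathbb E\sup_g(P-P_n)g\le\frac2n\,\mathbb E\sup_g\sum_i\epsilon_ig(X_i)$$
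and three other standard facts, each proved in a few lines in Appendix C.

**Proposition 1.1.**

(a) *For bounded $A\subset\mathbb R^n$, put $\mathcal R(A)=\mathbb E\sup_{a\in A}\sum_i\epsilon_ia_i$. If $A$ consists of coordinatewise minima of $k$ vectors, taken from bounded sets $A_1,\dots,A_k$ respectively, then $\mathcal R(A)\le\sum_j\mathcal R(A_j)$.*

(b) *Let $S_m=\sum_{i\le m}\epsilon_iu_i$ for fixed vectors $u_i$, and let $N\ge0$ be convex. Then $\mathbb E\max_{0\le m\le n}N(S_m)\le2\,\mathbb EN(S_n)$.*

(c) *Suppose $|g(x)-g(0)|\le G(x)$ for all $x$ and all $g\in\mathcal G$, with $\|G(X)\|_{\psi_1}\le K$. Let $S=\sup_{g\in\mathcal G}(P-P_n)g$ and $0<t\le n$. Then $S\le\mathbb ES+12K\sqrt{t/n}$ with probability at least $1-e^{-t}$.*

Part (a) appears in Biau et al. (2008) and Mohri et al. (2012, Lemma 8.1). Part (b) is Lévy's inequality (see Ledoux and Talagrand, 1991). Part (c) is an inequality of the type given by Maurer and Pontil (2021), which we prove by the martingale method of Yurinskii (1976). All our classes are continuously parametrized, so their suprema are measurable.

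## 2 Bregman Power $k$-Means as Weighted Hard Clustering

The loss of $\Theta$ at a point $x$ is
$$f_\Theta(x)=M_s\big(d(x,\theta_1),\dots,d(x,\theta_k)\big).$$
Unless stated otherwise we take $s<0$, as in the algorithm of VCX, and write $L=k^{-1/s}$. The first lemma is the Weibull form of the Gumbel trick (see Balog et al., 2017).

**Lemma 2.1.** *There are i.i.d. positive random variables $Z_1,\dots,Z_k$ of mean one such that, for all $\Theta$ and $x$,*
$$f_\Theta(x)=L\,\mathbb E_Z\min_jZ_j\,d(x,\theta_j).$$

Next, a smooth Bregman divergence resembles a squared distance, with $\rho(\theta)=\sqrt{d(0,\theta)}$ in the role of $|\theta|$.

**Lemma 2.2.** *Let $\nabla\phi$ be $2$-Lipschitz.*

(a) *The map $x\mapsto\sqrt{d(x,\theta)}$ is $1$-Lipschitz. In particular, $d(x,\theta)\le|x-\theta|^2$.*

(b) *For each $\theta$ there is a vector $v$ with $|v|\le1$ such that, for all $x$,*
$$d(x,\theta)=\phi(x)+\rho(\theta)^2-2\rho(\theta)\langle v,x\rangle .$$

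(c) *If $\Theta$ minimizes $Qf_\Theta$ for a probability measure $Q$, then $\min_j\rho(\theta_j)\le Q|x|+\sqrt{Q\phi}$.*

Part (c) leads us to the class
$$\mathcal T_r=\{\Theta:\ \min_j\rho(\theta_j)\le r\},$$
in which $k-1$ centroids are unrestricted.

## 3 Theoretical Analysis

We work under the hypotheses of Theorem 3.7 of VCX. Proofs are in the Appendix.

**A1.** $\sigma=\|X\|_{\psi_1}$ and $\sigma_\phi=\|\phi(X)\|_{\psi_1}$ are finite.

**A2.** $\phi$ is strongly convex and $\nabla\phi$ is $\tau_2$-Lipschitz.

Let $\widehat\Theta_n$ and $\Theta_*$ be global minimizers of $P_nf_\Theta$ and $Pf_\Theta$. The excess risk is $\mathfrak R(\Theta)=Pf_\Theta-Pf_{\Theta_*}$. Writing $\operatorname{dist}$ for the Frobenius distance minimized over relabelings, set
$$\xi_P=\sup\{\operatorname{dist}(\Theta,\Theta_*):\mathfrak R(\Theta)\le P\phi+\sigma_\phi\},\qquad R=\xi_P+\|\Theta_*\|_F .$$
This $\xi_P\in[0,\infty]$ is the quantity $M_{P\phi+\sigma_\phi}$ of VCX. Since losses are nonnegative,
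$$Pf_\Theta\le P\phi+\sigma_\phi\ \Longrightarrow\ \operatorname{dist}(\Theta,\Theta_*)\le\xi_P\ \Longrightarrow\ \|\Theta\|_F\le R.\tag{2}$$

Rescaling $\phi$ multiplies $\mathfrak R$, $\sigma_\phi$ and $\tau_2$ by a common factor, and leaves $\sigma$, $\xi_P$ and the minimizers unchanged. **We therefore take $\tau_2=2$, except in the statement of Theorem 3.4.** We also assume $P\phi>0$, since otherwise $X=0$ almost surely and $\mathfrak R(\widehat\Theta_n)=0$.

Note that $P\phi\le\sigma_\phi$. Proposition 1.1(c) with $\mathcal G=\{-\phi\}$ and $t=n/144$ then shows that
$$\mathcal E=\{P_n\phi\le2\sigma_\phi\}\quad\text{has probability at least }1-e^{-n/144}.\tag{3}$$

We first locate one centroid of each minimizer in terms of $R$.

**Lemma 3.1.** *Assume A1–A2, $k\ge2$ and $R<\infty$. Then $\sigma_\phi\le2\sigma R$, $\|X\|_4\le3R$ and $\Theta_*\in\mathcal T_{3R}$. On $\mathcal E$, also $\widehat\Theta_n\in\mathcal T_{3R}$.*

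The core of the argument is that $\mathcal T_r$ has small Rademacher complexity even though it is unbounded.

**Theorem 3.2.** *Under A1–A2, for every $r\ge\|X\|_4$,*
$$\mathbb E\sup_{\Theta\in\mathcal T_r}\frac1n\sum_{i=1}^n\epsilon_if_\Theta(X_i)\le\frac{28\,kLr^2}{\sqrt n}.$$

Proposition 1.1(c) turns this into a deviation bound.

**Theorem 3.3.** *Assume A1–A2, $r\ge\|X\|_4$, $\Theta_*\in\mathcal T_r$ and $0<t\le n$. With probability at least $1-e^{-t}$,*
$$\sup_{\Theta\in\mathcal T_r}(P-P_n)(f_\Theta-f_{\Theta_*})\le\frac{kL}{\sqrt n}\Big(56r^2+24(\sigma_\phi+2r\sigma)\sqrt t\Big).\tag{4}$$

Because $P_nf_{\widehat\Theta_n}\le P_nf_{\Theta_*}$, the left side of (4) bounds $\mathfrak R(\widehat\Theta_n)$ whenever $\widehat\Theta_n\in\mathcal T_r$. The choice $r=3R$ gives the main result.

**Theorem 3.4** (Theorem 3.7 of VCX, with $c=1/144$). *Assume A1–A2, and let $s<0$ or $s\ge1$. Suppose $t=\log(2/\delta)$ lies in $[\frac12,n]$. With probability at least $1-\delta-e^{-n/144}$,*
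$$\mathfrak R(\widehat\Theta_n)\le24\,\tau_2C'R\,\frac{k^{3/2-1/s}p}{\sqrt n}+32e\,\sigma\tau_2k^{1-1/s}(1+R)\sqrt{\frac{2t}n},\tag{5}$$
*where $C'=\sqrt{2\pi(18\xi_P^2+18\|\Theta_*\|_F^2+\mathbb E|X|^2)}$. On the same event,*
$$\mathfrak R(\widehat\Theta_n)\le\frac{\tau_2k^{1-1/s}}{\sqrt n}\Big(252R^2+96\,\sigma R\sqrt t\Big).\tag{6}$$

**Remark.** VCX do not specify $s$ in their theorem. Their algorithm uses $s<0$, and for $k\ge2$ the Lipschitz bound on $M_s$ in their proof fails when $0<s<1$. Some restriction is necessary: Appendix D shows that (5) is false for small positive $s$.

**A bound without $\xi_P$.** For $k\ge2$, $s\le-1$ and any $\theta$, the configuration $\Theta=(0,\dots,0,\theta)$ satisfies $f_\Theta\le(\frac k{k-1})^{-1/s}\phi\le2\phi$. Hence $\xi_P=\infty$ in this range, and (5) gives no information. A different choice of $r$ in Theorem 3.3 gives a finite bound for every $s<0$.

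**Corollary 3.5.** *Assume A1–A2 and $0<t\le n$, and put $r=4\sigma+\sqrt{2\sigma_\phi}$. With probability at least $1-e^{-t}-2e^{-n/144}$, the excess risk $\mathfrak R(\widehat\Theta_n)$ is at most the right side of (4). In particular, $\mathfrak R(\widehat\Theta_n)=O_P(n^{-1/2})$.*

## 4 Discussion

The original argument needs a bound on every empirical centroid, a Lipschitz estimate in $\Theta$, a covering number and Dudley's integral. Here one clipping identity, followed by the elementary parts (a) and (b) of Proposition 1.1, replaces all four. The radius $\xi_P$ is needed only to express the result in the notation of VCX, and Corollary 3.5 requires no identifiability assumption.

As $s\to-\infty$, our bound becomes linear in $k$, like that of Biau et al. (2008) for bounded data. We have not tried to optimize the dependence on $k$, or on $s$ near zero.

## Appendix A: Proofs for Section 2

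**Proof of Lemma 2.1.** Let $\mathbb P(Z_j>u)=\exp(-(\gamma u)^{-s})$, with $\gamma$ chosen so that $\mathbb EZ_j=1$. For positive $y_1,\dots,y_k$,
$$\mathbb P\big(\min_jZ_jy_j>u\big)=\exp\Big(-(\gamma u)^{-s}\sum_jy_j^s\Big).$$
So $\min_jZ_jy_j$ has the law of $Z_1(\sum_jy_j^s)^{1/s}$, and $L\,\mathbb E\min_jZ_jy_j=M_s(y)$. If some $y_j=0$, both sides vanish. ∎

**Proof of Lemma 2.2.** The function $u=d(\cdot,\theta)$ has a $2$-Lipschitz gradient, so
$$0\le u(x+h)\le u(x)+\langle\nabla u(x),h\rangle+|h|^2 .$$
Taking $h=-\nabla u(x)/2$ gives the familiar bound $|\nabla u(x)|\le2\sqrt{u(x)}$. Hence $u(x+h)\le(\sqrt{u(x)}+|h|)^2$, which is (a).

The function $u-\phi$ is affine. Its value at $0$ is $\rho(\theta)^2$, and its gradient $\nabla u(0)$ has norm at most $2\rho(\theta)$. This is (b).

By (a), $\min_j\rho(\theta_j)\le|x|+\sqrt{f_\Theta(x)}$ for all $x$. Integrate, apply Jensen's inequality, and use $Qf_\Theta\le Qf_{(0,\dots,0)}=Q\phi$ to obtain (c). ∎

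## Appendix B: Proofs for Section 3

We first record one computation. If $V>0$ and $\theta=(x+V\mu)/(1+V)$, the gradient terms cancel in
$$d(x,\theta)+Vd(\mu,\theta)=\phi(x)+V\phi(\mu)-(1+V)\phi(\theta).$$
Since $d\ge0$ and $\phi\ge0$, equation (1) yields
$$Pd(\cdot,\theta)\le P\phi+\phi(x)/V.\tag{7}$$

**Proof of Lemma 3.1.** Put $D=2\sigma_\phi+\sigma_\phi^2/P\phi\ge3\sigma_\phi$. Suppose $Pd(\cdot,\theta)\le P\phi+D$, and let $\Theta=(\mu,\dots,\mu,\theta)$. Bound $M_s$ by the geometric mean. Hölder's inequality, $Pd(\cdot,\mu)\le P\phi$ and $k\ge2$ give
$$Pf_\Theta\le(P\phi)^{1-1/k}(P\phi+D)^{1/k}\le\sqrt{P\phi\,(P\phi+D)}=P\phi+\sigma_\phi .$$
By (2), $|\mu|^2+|\theta|^2\le R^2$. We apply this to two choices of $\theta$.

First take $\theta=\mu+\sqrt D\,w$, where $w$ is a unit vector with $\langle w,\mu\rangle\ge0$. This choice is allowed by (1) and Lemma 2.2(a), and it gives $D\le R^2$. Therefore
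$$3\sigma_\phi\le R^2,\qquad\sigma_\phi^2\le R^2P\phi\le R^2\,\mathbb E|X|^2\le4\sigma^2R^2 .$$

Next, for $x\ne0$, take the $\theta$ of (7) with $V=\phi(x)/(3\sigma_\phi)$. Then
$$|x|=|\theta+V(\theta-\mu)|\le R(1+\sqrt2\,V)\le R\Big(1+\frac{\phi(x)}{2\sigma_\phi}\Big).$$
As $\|\phi(X)\|_4\le4\sigma_\phi$, we get $\|X\|_4\le3R$. Likewise, any $Q$ with $Q\phi\le2\sigma_\phi$ satisfies $Q|x|+\sqrt{Q\phi}\le2R+R$. Apply Lemma 2.2(c) to $Q=P$ and, on $\mathcal E$, to $Q=P_n$. ∎

**Proof of Theorem 3.2.** Write $\rho_j=\rho(\theta_j)$, and let $v_j$ be the vector of Lemma 2.2(b). Since $f_\Theta$ is symmetric in the centroids, we may restrict the supremum to $\rho_1\le r$. Put $h_\Theta=\min_jZ_jd(\cdot,\theta_j)$. By Lemma 2.1 and $\sup\mathbb E_Z\le\mathbb E_Z\sup$, it suffices to show that for fixed $Z$,
$$\mathbb E\sup_{\Theta:\,\rho_1\le r}\sum_i\epsilon_ih_\Theta(X_i)\le\sqrt n\,r^2\sum_{j=1}^k(12Z_j+16Z_1).\tag{8}$$

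*Clipping.* Define $Y_j(x)>0$, which does not depend on $\Theta$, by
$$Y_j(x)^2=4|x|^2+2\frac{Z_1}{Z_j}(r+|x|)^2 .$$
For every $u\ge Y_j(x)$,
$$Z_j\big(\phi(x)+u^2-2u\langle v_j,x\rangle\big)\ge Z_j\big(\tfrac12u^2-2|x|^2\big)\ge Z_1(r+|x|)^2\ge Z_1d(x,\theta_1).$$
So if $\rho_j>Y_j(x)$, the $j$th term of the minimum is at least the first term, both before and after we lower $\rho_j$ to $Y_j(x)$. The first term is never clipped, because $\rho_1\le r\le Y_1(x)$. Hence
$$h_\Theta(x)=\min_jZ_j\Big[\phi(x)+\big(\rho_j\wedge Y_j(x)\big)^2-2\big(\rho_j\wedge Y_j(x)\big)\langle v_j,x\rangle\Big].$$
Apply Proposition 1.1(a) given the data. Since $\sum_i\epsilon_i\phi(X_i)$ has mean zero, the left side of (8) is at most $\sum_jZ_j\,\mathbb EW_j$, where
$$W_j=\sup_{\rho\ge0,\ |v|\le1}\sum_i\epsilon_i\Big[\big(\rho\wedge Y_j(X_i)\big)^2-2\big(\rho\wedge Y_j(X_i)\big)\langle v,X_i\rangle\Big].$$

*Partial sums.* Fix $j$ and the data, and order the data so that $y_i=Y_j(X_i)$ is nondecreasing. For each $\rho$, we have $\rho\wedge y_i=a_iy_i$ with $1\ge a_1\ge\dots\ge a_n\ge0$. Summation by parts shows that a sum weighted by $a_i$, or by $a_i^2$, is a convex combination of the unweighted partial sums, the empty one included. Thus
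$$W_j\le\max_{0\le m\le n}\sum_{i\le m}\epsilon_iy_i^2+2\max_{0\le m\le n}\Big|\sum_{i\le m}\epsilon_iy_iX_i\Big|.$$
Use Proposition 1.1(b) with $N(u)=u_+$ for the first term and $N(u)=|u|$ for the second. A symmetric real variable $S$ has $2\,\mathbb ES_+=\mathbb E|S|\le\|S\|_2$, so
$$\mathbb E_\epsilon W_j\le\Big(\sum_iy_i^4\Big)^{1/2}+4\Big(\sum_iy_i^2|X_i|^2\Big)^{1/2}.$$
Now average over the data, using Jensen's inequality, $4y|x|\le y^2+4|x|^2$ and $\|X\|_4\le r$:
$$\mathbb EW_j\le\sqrt n\,\big(2\|Y_j(X)^2\|_2+4r^2\big)\le\sqrt n\,r^2\Big(12+16\frac{Z_1}{Z_j}\Big).$$
This proves (8). ∎

**Proof of Theorem 3.3.** Let $\Theta\in\mathcal T_r$, fix $Z$, and put $z=\sum_jZ_j$ and $h=\min_jZ_jd(\cdot,\theta_j)$. Then $h(0)\le zr^2$, and $\sqrt h$ is $\sqrt z$-Lipschitz by Lemma 2.2(a). It follows that $h(x)\ge h(0)-2zr|x|$.

If $j$ attains the minimum at $0$, then $Z_j\rho(\theta_j)=\sqrt{Z_jh(0)}\le zr$. Lemma 2.2(b) therefore gives $h(x)\le h(0)+z\phi(x)+2zr|x|$. Averaging over $Z$,
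$$|f_\Theta(x)-f_\Theta(0)|\le kL\big(\phi(x)+2r|x|\big).$$
So Proposition 1.1(c) applies to $\{f_\Theta-f_{\Theta_*}:\Theta\in\mathcal T_r\}$ with $K=2kL(\sigma_\phi+2r\sigma)$. Since $(P-P_n)f_{\Theta_*}$ has mean zero, symmetrization and Theorem 3.2 bound the expected supremum by $56kLr^2/\sqrt n$. ∎

**Proof of Theorem 3.4.** We may assume $R<\infty$ and $\tau_2=2$. Note that $e^{-t}\le\delta$.

Suppose $k\ge2$ and $s<0$. By (3), Lemma 3.1 and Theorem 3.3 with $r=3R$, the bound
$$\mathfrak R(\widehat\Theta_n)\le\frac{kL}{\sqrt n}\big(504R^2+192\,\sigma R\sqrt t\big)$$
holds with the required probability. This is (6). It implies (5) because $C'\ge3\sqrt{2\pi}\,R$, and so
$$24C'\sqrt k\,p\ge144\sqrt\pi\,R\ge252R,\qquad32\sqrt2\,e\ge96 .$$

The remaining cases, $k=1$ or $s\ge1$, amount to estimating a mean. Here $M_s\ge M_1$, with equality on constant vectors. By (1), every centroid of $\Theta_*$ equals $\mu$ and every centroid of $\widehat\Theta_n$ equals the sample mean $\bar X$. Hence
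$$\mathfrak R(\widehat\Theta_n)=d(\mu,\bar X)\le|\bar X-\mu|^2 .$$
On $\mathcal E$ we have $\phi(\bar X)\le2\sigma_\phi$. Apply (7) with $x=\bar X$ and $V=2$, and then (2) to $(\theta,\dots,\theta)$. This gives $|\bar X-\mu|=3|\theta-\mu|\le3R$.

Proposition 1.1(c) for the class $\{\langle v,\cdot\rangle:|v|\le1\}$ gives, with probability at least $1-e^{-t}$,
$$|\bar X-\mu|\le2\sigma/\sqrt n+12\sigma\sqrt{t/n}\le15\sigma\sqrt{t/n}.$$
Multiplying the two estimates, $\mathfrak R(\widehat\Theta_n)\le45\sigma R\sqrt{t/n}$. This is at most the second term of both (5) and (6). ∎

**Proof of Corollary 3.5.** As in (3), $P_n|x|\le2\sigma$ with probability at least $1-e^{-n/144}$. When this and $\mathcal E$ both hold, Lemma 2.2(c) places $\widehat\Theta_n$ in $\mathcal T_r$. The same lemma gives $\Theta_*\in\mathcal T_r$. Since $\|X\|_4\le4\sigma\le r$, Theorem 3.3 applies. ∎

## Appendix C: Proof of Proposition 1.1

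**(a)** We follow the usual proof of the contraction principle, treating one coordinate at a time. For bounded functions $B,q_1,\dots,q_k$ of a parameter $w$, we claim
$$\mathbb E\sup_w\Big(B+\epsilon\min_jq_j\Big)\le\mathbb E\sup_w\Big(B+\sum_j\epsilon_jq_j\Big).$$
The left side is the supremum over $w,w'$ of
$$\tfrac12\big[B(w)+B(w')+\min_jq_j(w)-\min_jq_j(w')\big].$$
Let $l$ attain the minimum at $w'$. On the right side, choose $w$ if $\epsilon_l=1$ and $w'$ otherwise. The other signs average out and leave $\frac12[B(w)+B(w')+q_l(w)-q_l(w')]$, which is at least as large. This proves the claim. Apply it to each of the $n$ coordinates in turn, conditioning on the other signs, and then split the supremum over $j$.

**(b)** Condition on the signs up to the first $m$ with $N(S_m)>u$. Reversing all later signs preserves the conditional law, and $S_m$ is the midpoint of $S_n$ and its reversal. By convexity, $N$ exceeds $u$ at one of these two points. So $\mathbb P(\max_mN(S_m)>u)\le2\,\mathbb P(N(S_n)>u)$. Integrate over $u\ge0$.

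**(c)** Replacing $X_i$ by $x'$ changes $nS$ by at most $G(X_i)+G(x')$. The Doob martingale increments of $nS$ therefore satisfy $|\Delta_i|\le G(X_i)+PG$, and their conditional $m$th absolute moments are at most $(2Km)^m$. For $m\ge2$ we have $m^m/m!\le2e^{m-2}$. Hence, for $0<a\le\frac14$,
$$\mathbb E\big[e^{a\Delta_i/(2K)}\mid X_1,\dots,X_{i-1}\big]\le1+\sum_{m\ge2}\frac{(am)^m}{m!}\le1+\frac{2a^2}{1-ea}\le e^{8a^2}.$$
Markov's inequality with $a=\frac14\sqrt{t/n}$ gives
$$\mathbb P\big(S-\mathbb ES>12K\sqrt{t/n}\big)\le\exp\big(8na^2-6a\sqrt{nt}\big)=e^{-t}.\qquad∎$$

## Appendix D: Failure of the Bound for Small Positive Powers

This example supports the Remark in Section 3 and is not used elsewhere. Take $p=1$, $k=2$ and $\phi(x)=x^2$. Let $P$ give the points $-1,0,1$ the masses $0.1-\eta$, $0.8$ and $0.1+\eta$.

As $s\downarrow0$, the loss decreases locally uniformly to $|q(x)|$, where $q(x)=(x-\theta_1)(x-\theta_2)$. The limiting risk is coercive under any measure charging all three points. Moreover, $q(-1)-2q(0)+q(1)=2$. So when the central atom has more than twice the mass of each outer one, and the outer masses are positive and distinct, the unique optimal centroids are $0$ and the heavier outer atom.

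Fix $c>0$ and $\delta=\frac14$. Choose $n$ large and then $\eta>0$ small, so that $e^{-cn}<0.1$ and, with probability above $0.4$, $P_n$ is such a measure with $-1$ as its heavier outer atom. On that event, $\mathfrak R(\widehat\Theta_n)\to4\eta$ as $s\downarrow0$. Coercivity keeps $R$ bounded, so the right side of (5) tends to $0$. For small $s>0$, the bound (5) therefore fails with probability greater than $\delta+e^{-cn}$.
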